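# On a Short Existence Proof for Optimal Tractions in an Elastic Body with Evolving Damage

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the traction control problem of Kogut and Leugering, in which a degenerate elasticity system is coupled with a parabolic equation for a damage field $\zeta$. The field is constrained to lie between 1 and a barrier with integrable reciprocal. Their theorem gives an optimal solution when admissible solutions exist and the damage source is a function of strain and damage that maps the state space into $L^2$, is weakly continuous along admissible sequences, and satisfies a boundedness condition. We give a short, self-contained proof by compactness in fixed Hilbert spaces, without the boundedness condition. An example shows that their continuity and boundedness conditions do not suffice if the source is allowed to be an arbitrary operator.

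## 1 Introduction

In continuum damage mechanics, the loss of stiffness caused by microcracks is recorded by a scalar field $\zeta$, equal to 1 in sound material and to 0 at complete failure. In the model treated here the stress is $\zeta A\mathbf e(\mathbf u)$, and $\zeta$ diffuses under a source that depends on the strain $\mathbf e(\mathbf u)$. One seeks a boundary traction that keeps the displacement $\mathbf u$ near a target and the damage small. Since $\zeta$ need not stay away from zero, each damage field comes with its own weighted energy space.

Kogut and Leugering [6, Theorem 3] obtained an optimal solution assuming that the admissible set is nonempty and that the source is a function with their property $(\mathfrak M)$, recalled in Section 5. Their proof uses weak and strong convergence in variable spaces, an equi-integrability argument, an energy identity, the Aubin–Lions–Simon theorem, and an extension of the states beyond the body, as in [4]. The related paper [7] also works in variable spaces, and we know of no other proof. Boundary control of a different, viscoelastic damage model is studied in [5].

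In this paper we replace these tools by two changes of unknown.

- We subtract one fixed admissible damage field from all the others. The differences solve a heat equation with zero initial and boundary data, and along a minimizing sequence they are bounded in the space-time Sobolev space $H^1(\Omega_T)$.
- We work with $\mathbf w=\sqrt\zeta\,\mathbf e(\mathbf u)$. The weighted energy becomes an ordinary $L^2$-norm, and the limits of strain and stress follow from dominated convergence.

The first step needs an $L^2$-bound on the source, which we derive from the hypotheses of [6] in a few lines. This also justifies the bound on the time derivative of the damage, which is attributed in [6] to a standard technique. Example 1 shows that this bound does not follow from $(\mathfrak M)$ alone.

The individual ingredients are known. The field $\mathbf w$ is the quasi-stress used for complete damage by Mielke, Roubíček and Zeman [11] and by Rocca and Rossi [12]. Lemma 1 adapts Krasnosel'skii's argument for superposition operators [8, 2], and Lemma 2 is the simplest case of Lions' maximal regularity [9]. Both lemmas are proved below. Our contribution is the reduction of the existence theorem to these elementary facts.

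## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Its boundary is the disjoint union of two sets $\Gamma$ and $S$ of positive surface measure, with $S$ closed. We fix $T,\kappa>0$ and put $\Omega_T=(0,T)\times\Omega$ and $\Gamma_T=(0,T)\times\Gamma$. The norm of a scalar, vector or matrix field in $L^q(\Omega_T)$ is written $\|\cdot\|_q$, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega)$.

We write $\mathbb S^N$ for the symmetric matrices and $\mathbf e(\mathbf u)=\frac12(\nabla\mathbf u+(\nabla\mathbf u)^t)$ for the strain. The elasticity tensor $A$ is a bounded measurable field of linear maps of $\mathbb S^N$. No other property of $A$ is needed.

For $E=\Gamma$ or $E=S$, let $C_0^\infty(\mathbb R^N;E)$ consist of the smooth compactly supported functions vanishing on $E$. Let $V$ be the closure of $C_0^\infty(\mathbb R^N;\Gamma)$ in $H^1(\Omega)$, and set

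$$
\mathscr V=L^2(0,T;V),\qquad \mathscr Z=L^2(0,T;H^1(\Omega)),\qquad \mathscr W=\{\zeta\in\mathscr Z:\ \partial_t\zeta\in\mathscr Z'\}.
$$

The embeddings $H^1(\Omega_T)\subset\mathscr W\subset C([0,T];L^2(\Omega))$ are continuous [10, Chapter 1]. Hence

$$
\mathscr H=\{z\in H^1(\Omega_T)\cap\mathscr V:\ z(0)=0\}
$$

is a closed subspace of $H^1(\Omega_T)$.

Let $\mathscr W^{1,1}(\Omega;S)$ be the completion of $C_0^\infty(\mathbb R^N;S)^N$ in the norm $\int_\Omega(|\mathbf u|+|\mathbf e(\mathbf u)|)\,dx$. For measurable $\zeta\ge0$ we put

$$
\mathscr U=L^1(0,T;\mathscr W^{1,1}(\Omega;S)),\qquad
W_\zeta=\{\mathbf u\in\mathscr U:\ \|\mathbf u\|_2+\|\sqrt\zeta\,\mathbf e(\mathbf u)\|_2<\infty\}.
$$

The graph $\{(\mathbf u,\mathbf e(\mathbf u)):\mathbf u\in\mathscr U\}$ is an isometric image of a Banach space. It is therefore a closed, hence weakly closed, subspace of $L^1(\Omega_T)^N\times L^1(\Omega_T;\mathbb S^N)$.

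We use Rellich's theorem: on a bounded Lipschitz domain, $H^1$ embeds compactly in $L^2$ [1, Chapter 6]. In particular, $V$ is compactly and densely embedded in $L^2(\Omega)$. The spectral theorem for compact self-adjoint operators [3, Chapter 6] then provides an orthonormal basis $\{v_k\}\subset V$ of $L^2(\Omega)$ and numbers $\lambda_k\ge0$ such that

$$
(\nabla v,\nabla v_k)=\lambda_k(v,v_k),\qquad (\nabla v,\nabla v)=\sum_k\lambda_k(v,v_k)^2\qquad\forall\,v\in V. \tag{1}
$$

## 3 Estimates for the Source Term and the Heat Equation

**Lemma 1.** *Let $\phi:\mathbb S^N\times\mathbb R\to\mathbb R$ be such that $\phi(\mathbf e(\mathbf u),\zeta)\in L^2(\Omega_T)$ for all $(\mathbf u,\zeta)\in\mathscr U\times\mathscr Z$. Then there is a constant $C$ with*

$$
\phi(\xi,s)^2\le C(1+|\xi|)\qquad\forall\,\xi\in\mathbb S^N,\ \forall\,s\in[0,1]. \tag{2}
$$

*Proof.* Otherwise there are $\xi_k\in\mathbb S^N$ and $s_k\in[0,1]$, $k\ge1$, with $\phi(\xi_k,s_k)^2>2^k(1+|\xi_k|)$. Choose disjoint intervals $J_k\subset(0,T)$ of lengths $T2^{-k}(1+|\xi_k|)^{-1}$, and a function $\eta\in C_0^\infty(\Omega)$ equal to 1 on a ball $B$. Define

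$$
\mathbf u(t,x)=\eta(x)\,\xi_kx,\qquad \zeta(t,x)=s_k\qquad\text{for }t\in J_k,
$$

and let both fields vanish at all other times. Then $\zeta\in\mathscr Z$, and $\mathbf u\in\mathscr U$ because $\sum_k|J_k||\xi_k|\le T$. Since $\mathbf e(\mathbf u)=\xi_k$ on $J_k\times B$, each of these disjoint sets contributes at least $T|B|$ to $\|\phi(\mathbf e(\mathbf u),\zeta)\|_2^2$. This contradicts the hypothesis. $\square$

**Lemma 2.** *Let $g\in L^2(\Omega_T)$. Suppose that $z\in\mathscr V\cap\mathscr W$, $z(0)=0$, and*

$$
\int_{\Omega_T}\big(-z\varphi\psi'+\kappa\nabla z\cdot\nabla\varphi\,\psi\big)\,dxdt=\int_{\Omega_T}g\varphi\psi\,dxdt \tag{3}
$$

*for all $\varphi\in C_0^\infty(\mathbb R^N;\Gamma)$ and $\psi\in C_0^\infty(0,T)$. Then $z\in\mathscr H$ and*

$$
\|z\|_{H^1(\Omega_T)}^2\le(1+T^2+T/\kappa)\,\|g\|_2^2 .
$$

*Proof.* Put $z_k(t)=(z(t),v_k)$ and $g_k(t)=(g(t),v_k)$. By density we may take $\varphi=v_k$ in (3). In view of (1), this gives $z_k\in H^1(0,T)$ and

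$$
z_k'+\kappa\lambda_kz_k=g_k,\qquad z_k(0)=0.
$$

Squaring the equation and integrating, we obtain

$$
\int_0^t(z_k')^2\,ds+\kappa\lambda_kz_k(t)^2\le\int_0^tg_k^2\,ds\qquad\forall\,t\in[0,T].
$$

We sum over $k$. The first term shows that $\sum_kz_k'v_k$ converges in $L^2(\Omega_T)$. Its sum is $\partial_tz$, because $\sum_kz_kv_k=z$ in that space, and so $\|\partial_tz\|_2\le\|g\|_2$. The second term and (1) give $\kappa\|\nabla z\|_2^2\le T\|g\|_2^2$. Finally, $\|z\|_2\le T\|\partial_tz\|_2$ since $z(0)=0$. $\square$

## 4 The Damage Model and Its Weak Solutions

The data are a body force $\mathbf f\in L^2(\Omega_T)^N$, an initial damage $\zeta_0\in L^2(\Omega)$, and a source mapping

$$
\Phi:\mathscr U\times\mathscr Z\to L^2(\Omega_T). \tag{4}
$$

These mapping properties are part of [6, Definitions 4 and 5]. The controls range over the ball

$$
\mathscr P_{ad}=\{\mathbf p\in L^2(\Gamma_T)^N:\ \|\mathbf p\|_{L^2(\Gamma_T)^N}\le C_{\mathbf p}\}.
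$$

We also fix $\zeta_{ad}:\Omega\to[0,1]$ with $\zeta_{ad}^{-1}\in L^1(\Omega)$, and a nonempty compact set $\Psi_*\subset L^1(\Omega)$ of barriers satisfying

$$
\zeta_{ad}\le\zeta_*\le1\quad\text{a.e. in }\Omega,\qquad\forall\,\zeta_*\in\Psi_*. \tag{5}
$$

In [6] it is further assumed that $\zeta_{ad}^{-1}$ is unbounded and that the barriers are smooth and equal to 1 on $\Gamma$. Our proof does not use these assumptions.

With $\nu$ the outer normal, the state system reads

$$
\begin{aligned}
-\operatorname{div}(\zeta A\mathbf e(\mathbf u))&=\mathbf f\ \text{ in }\Omega_T, & \mathbf u&=0\ \text{ on }S, & \zeta A\mathbf e(\mathbf u)\nu&=\mathbf p\ \text{ on }\Gamma,\\
\partial_t\zeta-\kappa\Delta\zeta&=\Phi(\mathbf u,\zeta)\ \text{ in }\Omega_T, & \partial_\nu\zeta&=0\ \text{ on }S, & \zeta&=1\ \text{ on }\Gamma.
\end{aligned}
$$

It is completed by an initial condition and a state constraint as follows.

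**Definition 1** ([6, Definition 4]). A pair $(\zeta,\mathbf u)$ is a weak variational solution for the control $\mathbf p$ if

$$
\zeta\in\mathscr W,\qquad\zeta-1\in\mathscr V,\qquad\zeta(0)=\zeta_0, \tag{6}
$$

$$
\exists\,\zeta_*\in\Psi_*:\quad\zeta_*\le\zeta(t,\cdot)\le1\ \text{ a.e. in }\Omega,\ \text{ for all }t\in[0,T], \tag{7}
$$

$\mathbf u\in W_\zeta$, and the identities

$$
\int_{\Omega_T}\zeta A\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf v)\,\psi\,dxdt=\int_{\Omega_T}\mathbf f\cdot\mathbf v\,\psi\,dxdt+\int_{\Gamma_T}\mathbf p\cdot\mathbf v\,\psi\,d\mathcal H^{N-1}dt, \tag{8}
$$

$$
\int_{\Omega_T}\big(-\zeta\varphi\psi'+\kappa\nabla\zeta\cdot\nabla\varphi\,\psi\big)\,dxdt=\int_{\Omega_T}\Phi(\mathbf u,\zeta)\varphi\psi\,dxdt \tag{9}
$$

hold for all $\mathbf v\in C_0^\infty(\mathbb R^N;S)^N$, $\varphi\in C_0^\infty(\mathbb R^N;\Gamma)$ and $\psi\in C_0^\infty(0,T)$.

*Remark 1.* We have corrected two misprints. In [6] the space $\mathscr V$ is introduced with $S$ in place of $\Gamma$, although the boundary condition (43), the test functions and the proof of Theorem 2 there all require $\Gamma$. The clamping condition (39) is printed there as $\sigma=0$, whereas the weak formulation imposes $\mathbf u=0$.

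## 5 The Optimal Control Problem and the Existence Theorem

Let $\Xi$ be the set of triplets $(\mathbf p,\zeta,\mathbf u)$ such that $\mathbf p\in\mathscr P_{ad}$ and $(\zeta,\mathbf u)$ is a weak variational solution for $\mathbf p$. Given $\mathbf u_d\in L^2(\Omega_T)^N$, the problem is to minimize over $\Xi$ the functional

$$
I(\mathbf p,\zeta,\mathbf u)=\|\mathbf u-\mathbf u_d\|_2^2+\|\zeta-1\|_1+\|\sqrt\zeta\,\mathbf e(\mathbf u)\|_2^2. \tag{10}
$$

**Definition 2.** The source $\Phi$ satisfies condition (C) if

$$
\int_{\Omega_T}\Phi(\mathbf u_n,\zeta_n)\varphi\psi\,dxdt\to\int_{\Omega_T}\Phi(\mathbf u,\zeta)\varphi\psi\,dxdt\qquad\forall\,\varphi\in C_0^\infty(\mathbb R^N;\Gamma),\ \forall\,\psi\in C_0^\infty(0,T)
$$

whenever $(\mathbf p_n,\zeta_n,\mathbf u_n)\in\Xi$ and $(\zeta_n,\mathbf u_n)$ $w$-converges to $(\zeta,\mathbf u)\in\mathscr Z\times\mathscr U$. Here, as in [6], $w$-convergence means that $\|\sqrt{\zeta_n}\,\mathbf e(\mathbf u_n)\|_2$ is bounded, that $\zeta_n\rightharpoonup\zeta$ and $\mathbf u_n\rightharpoonup\mathbf u$ in $L^2$, and that $\zeta_n\mathbf e(\mathbf u_n)\to\zeta\mathbf e(\mathbf u)$ when tested with products $\xi(x)\psi(t)$, where $\xi\in C_0^\infty(\Omega;\mathbb S^N)$ and $\psi\in C_0^\infty(0,T)$.

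*Remark 2.* Property $(\mathfrak M)$ of the mapping (4), introduced in [6, Definition 5], has two parts.

- $(\mathrm M_1)$ For every bounded Lipschitz domain $Q\supseteq\Omega$ with $S\subset\partial Q$, the mapping has an extension to the corresponding spaces over $Q$ which is continuous in the sense of Definition 2.
- $(\mathrm M_2)$ The integral $\int_{\Omega_T}\Phi(\mathbf u,\zeta)(\zeta-1)\,dxdt$ stays bounded when $\mathbf u\in W_\zeta$, $\zeta-1\in\mathscr V$, and the norms $\|\sqrt\zeta\,\mathbf e(\mathbf u)\|_2$ and $\|\zeta\|_2$ stay bounded.

The control is printed without an index in $(\mathrm M_1)$ in [6]. The property is applied there to sequences with varying controls, and we read it in that way. Thus (C) is the case $Q=\Omega$ of $(\mathrm M_1)$.

In [6, Theorem 3] the source is a function $\phi:\mathbb S^N\times\mathbb R\to\mathbb R$ with property $(\mathfrak M)$. That theorem is therefore contained in case (a) of the following result.

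**Theorem 1.** *Assume that $\Xi\ne\emptyset$, that the mapping (4) satisfies (C), and that one of the following holds:*

*(a) $\Phi(\mathbf u,\zeta)=\phi(\mathbf e(\mathbf u),\zeta)$ for some function $\phi:\mathbb S^N\times\mathbb R\to\mathbb R$;*

*(b) $\|\Phi(\mathbf u,\zeta)\|_2$ is bounded on every subset of $\Xi$ on which $I$ is bounded.*

*Then $I$ attains its minimum over $\Xi$ at some triplet $(\mathbf p,\zeta,\mathbf u)\in\mathscr P_{ad}\times\mathscr W\times W_\zeta$.*

*Proof.* Let $(\mathbf p_n,\zeta_n,\mathbf u_n)\in\Xi$ be a minimizing sequence, with barriers $\zeta_{*,n}\in\Psi_*$ as in (7). Fix $\bar\zeta=\zeta_1$ and put

$$
z_n=\zeta_n-\bar\zeta,\qquad\mathbf w_n=\sqrt{\zeta_n}\,\mathbf e(\mathbf u_n),\qquad g_n=\Phi(\mathbf u_n,\zeta_n).
$$

*Step 1. Compactness.* By (10), $\mathbf u_n$ and $\mathbf w_n$ are bounded in $L^2$. So is $g_n$. In case (b) this is assumed. In case (a) it follows from (2), since $\zeta_{ad}\le\zeta_n\le1$ and

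$$
\|\mathbf e(\mathbf u_n)\|_1\le\|\zeta_{ad}^{-1/2}\|_2\,\|\mathbf w_n\|_2 .
$$

By (6) and (9), Lemma 2 applies to $z_n$ with $g=g_n-g_1$. Hence $z_n$ is bounded in $\mathscr H$. Using weak compactness, Rellich's theorem on $\Omega_T$, and the compactness of $\Psi_*$, we pass to a subsequence such that

$$
\begin{gathered}
\mathbf p_n\rightharpoonup\mathbf p\ \text{ in }L^2(\Gamma_T)^N,\qquad
\mathbf u_n\rightharpoonup\mathbf u\ \text{ and }\ \mathbf w_n\rightharpoonup\mathbf w\ \text{ in }L^2,\\
z_n\rightharpoonup z\ \text{ in }\mathscr H,\qquad z_n\to z\ \text{ in }L^2(\Omega_T)\text{ and a.e.},\qquad
\zeta_{*,n}\to\zeta_*\in\Psi_*\ \text{ a.e.}
\end{gathered} \tag{11}
$$

The ball $\mathscr P_{ad}$ is weakly closed, so $\mathbf p\in\mathscr P_{ad}$. Put $\zeta=\bar\zeta+z$. This field satisfies (6), because $\bar\zeta$ does and $z\in\mathscr H$. Moreover, $\zeta_*\le\zeta\le1$ a.e. in $\Omega_T$. Since $\zeta\in C([0,T];L^2(\Omega))$, these inequalities hold at every time, which is (7).

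*Step 2. Strain and stress.* We have $\zeta_n\to\zeta$ a.e. and $0<\zeta_{ad}\le\zeta_n\le1$ a.e. Dominated convergence gives

$$
\zeta_n^{1/2}\to\zeta^{1/2},\qquad\zeta_n^{-1/2}\to\zeta^{-1/2}\qquad\text{in }L^2(\Omega_T).
$$

The product of a strongly and a weakly convergent sequence in $L^2$ converges weakly in $L^1$. Therefore

$$
\mathbf e(\mathbf u_n)=\zeta_n^{-1/2}\mathbf w_n\rightharpoonup\zeta^{-1/2}\mathbf w,\qquad
\zeta_n\mathbf e(\mathbf u_n)=\zeta_n^{1/2}\mathbf w_n\rightharpoonup\zeta^{1/2}\mathbf w\qquad\text{in }L^1(\Omega_T;\mathbb S^N).
$$

The graph of $\mathbf e$ on $\mathscr U$ is weakly closed, so the first limit yields $\mathbf u\in\mathscr U$ and $\mathbf w=\sqrt\zeta\,\mathbf e(\mathbf u)$. In particular, $\mathbf u\in W_\zeta$. The second limit now reads

$$
\zeta_n\mathbf e(\mathbf u_n)\rightharpoonup\zeta\mathbf e(\mathbf u)\qquad\text{in }L^1(\Omega_T;\mathbb S^N). \tag{12}
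$$

*Step 3. Admissibility and optimality.* Since $A$ and $\mathbf e(\mathbf v)\psi$ are bounded, (11) and (12) allow us to pass to the limit in (8). They also show that $(\zeta_n,\mathbf u_n)$ $w$-converges to $(\zeta,\mathbf u)$. Hence the right-hand side of (9) converges by (C), and its left-hand side converges by (11). Thus $(\mathbf p,\zeta,\mathbf u)\in\Xi$. Finally, by weak lower semicontinuity of norms,

$$
I(\mathbf p,\zeta,\mathbf u)=\|\mathbf u-\mathbf u_d\|_2^2+\|\zeta-1\|_1+\|\mathbf w\|_2^2\le\liminf_{n\to\infty}I(\mathbf p_n,\zeta_n,\mathbf u_n)=\inf_\Xi I.\qquad\square
$$

Case (b) admits nonlocal sources and sources depending on $(t,x)$, for instance those satisfying (C) and $|\Phi(\mathbf u,\zeta)|\le a+C\sqrt\zeta\,|\mathbf e(\mathbf u)|$ on $\Xi$, with $a\in L^2(\Omega_T)$. The following example, which is not needed for the proof, shows that $(\mathfrak M)$ cannot replace the alternative (a) or (b).

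*Example 1.* Take $b\in C_0^\infty(\Omega)$ with $0\le b\le\frac12$ and $b\not\equiv0$. Let $\mathbf f=\mathbf u_d=0$, $\zeta_0=1-b$, $\Psi_*=\{1-b\}$, and $\zeta_{ad}=\frac12\min\{1,|x-x_0|\}$ for some $x_0\in\Omega$. For $n\ge1$ put

$$
\theta_n=1-e^{-nt}b,\qquad h_n=\partial_t\theta_n-\kappa\Delta\theta_n=e^{-nt}(nb+\kappa\Delta b).
$$

Define $\Phi(\mathbf u,\zeta)=h_n$ if $\zeta=\theta_n$, and $\Phi(\mathbf u,\zeta)=0$ for every other $\zeta$. Then $(0,\theta_n,0)\in\Xi$ and $I(0,\theta_n,0)\to0$. Zero cost would force $\zeta\equiv1$, contrary to the initial condition. So there is no optimal solution.

Nevertheless $\Phi$ has property $(\mathfrak M)$. Condition $(\mathrm M_2)$ holds because

$$
\Big|\int_{\Omega_T}h_n(\theta_n-1)\,dxdt\Big|\le\frac12\int_\Omega\big(b^2+\kappa|\nabla b|^2\big)\,dx .
$$

To verify (C), note that by Lemma 2 there is at most one admissible damage field besides the $\theta_n$. Let admissible fields $\zeta_j$ converge weakly to $\zeta$. Every subsequence has a further subsequence along which either $\zeta_j=\zeta$, or $\zeta_j=\theta_{n_j}$ with $n_j\to\infty$. In the first case the sources are constant. In the second, $\zeta=1$, $\Phi(\mathbf u,1)=0$, and $h_{n_j}\to0$ uniformly on $[\delta,T]\times\Omega$ for every $\delta>0$. This proves (C). For a larger domain $Q$, restrict the damage to $\Omega_T$, apply $\Phi$, and extend the result by zero. The same argument then gives $(\mathrm M_1)$.

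Here $\partial_t\theta_n$ is unbounded in $\mathscr Z'$, and the initial condition is lost in the limit. The example does not contradict [6, Theorem 3], because this $\Phi$ is not generated by a function on $\mathbb S^N\times\mathbb R$.
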